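\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{{\it A Short Way to the Corner}\/:\\\LARGE An Elementary Derivation of the Corner Points of Two-User Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Both corner points of the capacity region of the real two-user Gaussian interference channel are derived, for all cross gains and all positive powers. The converse uses only Fano's inequality, data processing, the Gaussian maximum entropy bound and the orthogonality principle. Costa's ``missing'' corner point is obtained by adding two short inequalities about one estimation error. No transportation inequality or map, no form of the entropy power inequality or of its concavity, and no derivative in the SNR is needed.
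\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the known formulas for the corner points of the two-user Gaussian interference channel. The tools for the converse are Fano's inequality, the data processing inequality (DPI), the maximum entropy (MaxEnt) bound, and the orthogonality principle of least-squares estimation.

The hard case is the corner point stated by Costa~\cite{Costa85} for weak interference. Polyanskiy and Wu~\cite{PW16} established it by replacing a capacity-achieving codeword with a Gaussian vector. This takes three results: Talagrand's transportation inequality, a continuity estimate for differential entropy, and the concavity of entropy power (or of mutual information in the SNR). Rioul~\cite{Rioul16}, whose treatment of all the corners we follow in outline, substitutes a computation with the Kn\"othe map for the first of these and keeps the other two. Bustin, Poor and Shamai~\cite{BPS14,BPS15} work with the I-MMSE relation over a range of SNRs. Gohari and Nair~\cite{GN22} (see also~\cite{GNN21}) recover the corner from a single-letter outer bound, evaluated by a Gaussian optimality argument.

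None of these steps appears below. We never replace the codeword with a Gaussian vector, and we do not single-letterize. Instead, we subtract \emph{half} of the codeword from the channel output and estimate the interference from what is left. The correlation between the estimation error and the codeword is bounded from below in Lemma~\ref{copy} and from above in Lemma~\ref{ortho}. Near capacity, the two bounds are compatible only if the error is small, and the corner point follows.

\section{Definitions and Notations}

All random vectors take values in $\R^n$ and have finite second moments. We write
\begin{equation}
\ip{S}{T}=\tfrac1n\E\{S\cdot T\},\qquad \|S\|^2=\ip{S}{S},
\end{equation}
so that $\|S\|^2$ is the \emph{average power} of $S$. The minimum mean-square error $\mmse(S|T)$ is the least value of $\|S-f(T)\|^2$, attained at $f(T)=\E\{S|T\}$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

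The channel, with cross gains $a,b\geq0$, is
\begin{equation}
\begin{split}
Y_1&=X_1+\sqrt b\,X_2+Z\\
Y_2&=\sqrt a\,X_1+X_2+Z,
\end{split}
\end{equation}
where $X_1,X_2,Z$ are independent and $Z$ is standard Gaussian. Since the receivers decode separately, one noise vector can serve for both. For noise power $N$, replace $P_i$ by $P_i/N$ throughout.

Sender $i$ encodes a uniform message of rate $R_i$ into a codeword $X_i$ with $X_i\cdot X_i\leq nP_i$, where $P_i>0$. The capacity region is the closure of the set of pairs $(R_1,R_2)$ for which both error probabilities can be made to vanish as $n\to\infty$. Let $C_i=C(P_i)$. The \emph{corner points} $(C_1',C_2)$ and $(C_1,C_2')$ are the points of the region for which $C_1'$, respectively $C_2'$, is largest.

\begin{theorem}\label{main}
For all $a,b\geq0$ and $P_1,P_2>0$,
\begin{equation}
C_1'=\min(C_1,A,B),
\end{equation}
where
\begin{subequations}
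\begin{align}
A&=\begin{cases}C(aP_1+P_2)-C_2&\text{if }a>0,\\ +\infty&\text{if }a=0,\end{cases}\\
B&=\begin{cases}C(P_1+bP_2)-C_2&\text{if }b\geq1,\\ C(P_1+bP_2)-C(bP_2)&\text{if }b<1.\end{cases}
\end{align}
\end{subequations}
Exchanging $(a,P_1)$ with $(b,P_2)$ gives $C_2'$.
\end{theorem}

For the {\sf Z}-interference channel ($b=0$), these are the values derived in~\cite{Rioul16}:
\begin{equation*}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&C_1'&C_2'\\\hline
0<a<1&C\bigl(\frac{aP_1}{1+P_2}\bigr)&C\bigl(\frac{P_2}{1+aP_1}\bigr)\\
1\leq a\leq1+P_2&C\bigl(\frac{aP_1}{1+P_2}\bigr)&C(aP_1+P_2)-C_1\\
a\geq1+P_2&C_1&C_2
\end{array}
\end{equation*}

Achievability is the textbook argument with independent Gaussian random codebooks~\cite[Ch.~4 and~6]{EGK11}. Let $R_1<\min(C_1,A,B)$ and $R_2<C_2$. If $a>0$, receiver~2 decodes $X_1$ with $X_2$ treated as noise, since $R_1<A$, and subtracts it. In all cases it then decodes $X_2$ free of interference. If $b<1$, receiver~1 treats $X_2$ as noise, since $R_1<B$. If $b\geq1$, it decodes both messages, since the multiple access conditions $R_1<C_1$, $R_2<C(bP_2)$ and $R_1+R_2<C(P_1+bP_2)$ are met.

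The rest of the paper is devoted to the converse. Set
\begin{equation}
r_i=\tfrac1n I(X_i;Y_i).
\end{equation}
By Fano's inequality and the DPI, codes with vanishing error probabilities have $R_i\leq r_i+o(1)$. Suppose that
\begin{equation}\label{goal}
r_1\leq c+\lambda\,(C_2-r_2),
\end{equation}
where $c$ and $\lambda\geq0$ depend only on $a,b,P_1,P_2$. Then $R_2\to C_2$ forces $\limsup R_1\leq c$, so that $C_1'\leq c$. We shall prove~\eqref{goal} for $c=C_1$, $c=B$ and, when $a>0$, $c=A$.

Centering the inputs leaves $r_1,r_2$ unchanged and does not increase the average powers. Hence from now on $X_1,X_2$ are \emph{any} independent zero-mean vectors, independent of $Z$, with $\|X_i\|^2\leq P_i$.

\section{Preliminaries}

We use three standard facts in the following forms.
\begin{itemize}
\item \emph{DPI:} if $S\to T\to T'$ is a Markov chain, then $I(S;T')\leq I(S;T)$ and $\mmse(S|T')\geq\mmse(S|T)$.
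\item \emph{MaxEnt:} $h(S|T)-h(Z)\leq\frac n2\log\|S-f(T)\|^2$ for any function $f$, where $T$ may be constant.
\item \emph{Orthogonality:} $\ip{S-\E\{S|T\}}{f(T)}=0$ for any $f(T)$ of finite power.
\end{itemize}
For $t\geq0$ and $i=1,2$, define the interference-free quantities
\begin{equation}
\begin{split}
I_i(t)&=\tfrac1n I(X_i;\sqrt t\,X_i+Z),\\
m_i(t)&=\mmse(X_i\,|\,\sqrt t\,X_i+Z).
\end{split}
\end{equation}
The linear estimator with coefficient $k=\sqrt t\,P_i/(1+tP_i)$ gives
\begin{equation}\label{linear}
\begin{split}
m_i(t)&\leq\|X_i-k(\sqrt t\,X_i+Z)\|^2\\
&=\frac{\|X_i\|^2+tP_i^2}{(1+tP_i)^2}\leq\frac{P_i}{1+tP_i}.
\end{split}
\end{equation}

\begin{lemma}\label{basic}
For $i=1,2$ and $t\geq0$,
\begin{enumerate}
\item[(a)] $r_i\leq I_i(1)$ and $I_i(t)\leq C(tP_i)$;
\item[(b)] $r_2+I_1(a)\leq C(aP_1+P_2)$;
\item[(c)] $r_1+I_2(b)\leq C(P_1+bP_2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
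The two parts of (a) are the DPI and MaxEnt. Since $nr_2=h(Y_2)-h(\sqrt a\,X_1+Z)$, we have
\begin{equation}\label{sum}
nr_2+nI_1(a)=h(Y_2)-h(Z),
\end{equation}
and MaxEnt gives (b). Part (c) is symmetrical.
\end{IEEEproof}

In particular $r_1\leq C_1$, which is~\eqref{goal} for $c=C_1$. The next lemma is a known consequence of splitting a Gaussian observation in two, as in the incremental channel of Guo, Shamai and Verd\'u~\cite{GSV05}.

\begin{lemma}[Splitting Lemma]\label{split}
For $0\leq s<t$,
\begin{equation}
0\leq I_i(t)-I_i(s)\leq C\bigl((t-s)\,m_i(s)\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $T=\sqrt s\,X_i+Z$ and $T'=\sqrt{t-s}\,X_i+Z'$, where $Z'$ is standard Gaussian and independent of $(X_i,Z)$. The plane rotation taking $(\sqrt s,\sqrt{t-s})$ to $(\sqrt t,0)$ preserves the law of $(Z,Z')$. Hence $I(X_i;T,T')=nI_i(t)$, and by the chain rule
\begin{equation}
nI_i(t)-nI_i(s)=I(X_i;T'|T)=h(T'|T)-h(Z).
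\end{equation}
This is nonnegative. The upper bound is MaxEnt with $f(T)=\sqrt{t-s}\,\E\{X_i|T\}$, for which $\|T'-f(T)\|^2=1+(t-s)m_i(s)$.
\end{IEEEproof}

\section{Corner Points Under Strong Interference}

The bounds for a cross gain of at least one go back to Han and Kobayashi~\cite{HK81} and Sato~\cite{Sato81}, and the very strong case to Carleial~\cite{Carleial75}. As in~\cite{Rioul16}, we derive them from the monotonicity of $I_i$.

\begin{proposition}\label{strong}
If $a\geq1$, then $r_1\leq A+(C_2-r_2)$. If $b\geq1$, then $r_1\leq B+(C_2-r_2)$.
\end{proposition}
\begin{IEEEproof}
If $a\geq1$, Lemmas~\ref{basic}(a) and~\ref{split} give $r_1\leq I_1(1)\leq I_1(a)$, so $r_1+r_2\leq A+C_2$ by Lemma~\ref{basic}(b). If $b\geq1$, they give $r_2\leq I_2(b)$, so $r_1+r_2\leq B+C_2$ by Lemma~\ref{basic}(c).
\end{IEEEproof}

\section{Sato's Corner Point}

When the user at full rate interferes weakly with the other, the bound is due to Sato~\cite{Sato78} (see also~\cite{Costa85,Sason04}). It is usually obtained through a degraded broadcast channel. Here it follows from the Splitting Lemma and a linear estimate.

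\begin{proposition}\label{sato}
If $0\leq b<1$, then $r_1\leq B+(C_2-r_2)$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{basic}(a), Lemma~\ref{split} and~\eqref{linear},
\begin{equation}
r_2-I_2(b)\leq C\Bigl(\frac{(1-b)P_2}{1+bP_2}\Bigr)=C_2-C(bP_2).
\end{equation}
Adding Lemma~\ref{basic}(c) gives $r_1+r_2\leq B+C_2$.
\end{IEEEproof}

\section{Almost Known Interference}

Let $a>0$. We show that if $r_2$ is close to $C_2$, then the interference $X=\sqrt a\,X_1$ can be estimated almost perfectly from $X+Z$. Consider the observation halfway between $X+Z$ and $Y_2$, and the error made in estimating $X$ from it:
\begin{equation}
U=X+\tfrac12X_2+Z,\qquad \xi=X-\E\{X|U\}.
\end{equation}
We bound $r_2$ twice. The correlation $\ip{X_2}{\xi}$ enters the two bounds with opposite signs.

\begin{lemma}[Resampling Lemma]\label{copy}
\begin{equation}\label{first}
e^{2r_2}\leq1+P_2+\ip{X_2}{\xi}.
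\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $U$, draw $X'$ from the conditional law of $X$, conditionally independently of $(X_1,X_2,Z)$. Then $(X',U)$ has the same law as $(X,U)$. Both $X'\to U\to Y_2$ and $X\to X+Z\to U$ are Markov chains, so
\begin{equation}\label{dpi}
I(X';Y_2)\leq I(X';U)=I(X;U)\leq nI_1(a).
\end{equation}
Therefore,
\begin{subequations}
\begin{align}
nr_2&=h(Y_2)-nI_1(a)-h(Z)&&\text{(by \eqref{sum})}\\
&\leq h(Y_2|X')-h(Z)&&\text{(by \eqref{dpi})}\\
&\leq\tfrac n2\log\|Y_2-X'\|^2.&&\text{(MaxEnt)}
\end{align}
\end{subequations}
Now $Y_2=U+\frac12X_2$ and $\|U-X'\|^2=\|U-X\|^2$. Expanding the squares gives
\begin{equation}
\|Y_2-X'\|^2=\|Y_2-X\|^2+\ip{X_2}{X-X'}.
\end{equation}
The first term is $\|X_2+Z\|^2\leq1+P_2$. The second equals $\ip{X_2}{\xi}$, because $\E\{X'|U,X_2\}=\E\{X|U\}$.
\end{IEEEproof}

\begin{lemma}\label{ortho}
\begin{equation}\label{second}
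e^{2r_2}\leq1+P_2-\frac{3P_2}{4}\Bigl(\ip{X_2}{\xi}+\frac{P_2}{4+P_2}\|\xi\|^2\Bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $V=\frac12X_2+Z$ and $k=2P_2/(4+P_2)$. By~\eqref{linear} with $t=\frac14$, we have $\|X_2-kV\|^2\leq2k$. The vector $V+\xi=U-\E\{X|U\}$ is a function of $U$. It is thus orthogonal to $\xi$, that is, $\ip{V}{\xi}=-\|\xi\|^2$. Since $X_2\to V\to U$ is a Markov chain,
\begin{subequations}\label{estimate}
\begin{align}
m_2(\tfrac14)&\leq\mmse(X_2|U)\qquad\qquad\text{(DPI)}\\
&\leq\|X_2-k(V+\xi)\|^2\\
&=\|X_2-kV\|^2-2k\ip{X_2}{\xi}-k^2\|\xi\|^2\\
&\leq2k\bigl(1-\ip{X_2}{\xi}-\tfrac k2\|\xi\|^2\bigr).
\end{align}
\end{subequations}
By Lemma~\ref{basic}(a) and Lemma~\ref{split} with $s=\frac14$ and $t=1$,
\begin{equation}\label{quarter}
e^{2r_2}\leq\bigl(1+\tfrac14P_2\bigr)\bigl(1+\tfrac34m_2(\tfrac14)\bigr).
\end{equation}
Substituting~\eqref{estimate} and using $2k(1+\frac14P_2)=P_2$ gives~\eqref{second}.
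\end{IEEEproof}

\begin{proposition}\label{known}
Let $K=(1+P_2)\bigl(1+\frac4{P_2}\bigr)\bigl(1+\frac4{3P_2}\bigr)$. For every $a>0$,
\begin{equation}
a\,m_1(a)\leq2K\,(C_2-r_2).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Add~\eqref{first} to $\frac4{3P_2}$ times~\eqref{second}. The correlation cancels, leaving
\begin{equation}
\frac{P_2}{4+P_2}\|\xi\|^2\leq\Bigl(1+\frac4{3P_2}\Bigr)\bigl(1+P_2-e^{2r_2}\bigr).
\end{equation}
The last factor equals $(1+P_2)(1-e^{-2(C_2-r_2)})$, which is at most $2(1+P_2)(C_2-r_2)$. Thus $\|\xi\|^2\leq2K(C_2-r_2)$. Finally, the DPI gives $a\,m_1(a)=\mmse(X|X+Z)\leq\mmse(X|U)=\|\xi\|^2$.
\end{IEEEproof}

\begin{remark}
Inequality~\eqref{quarter} reflects a known property of capacity-achieving codes: below their design SNR, linear estimation of the codeword is asymptotically optimal~\cite{MGS10}. By~\eqref{estimate}, a nonnegligible $\xi$ would improve on linear estimation unless it were negatively correlated with $X_2$. Lemma~\ref{copy} rules out such a correlation. The device used in its proof, a conditionally independent copy, is familiar from entropy sumset inequalities (see, e.g.,~\cite{KM14}).
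\end{remark}

\section{The ``Missing'' Corner Point}

There remains the case $0<a<1$, where Sason~\cite{Sason04} found a gap in Costa's original argument~\cite{Costa85}. The idea of reaching this corner through a vanishing MMSE of the interference is due to Bustin, Poor and Shamai~\cite{BPS14,BPS15}. With Proposition~\ref{known} in hand, one more use of the Splitting Lemma suffices.

\begin{proposition}\label{costa}
If $0<a<1$, then, with $K$ as above,
\begin{equation}\label{slope}
r_1\leq A+\Bigl(1+\frac{1-a}{a}K\Bigr)(C_2-r_2).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Using $C(x)\leq x/2$ in the second line,
\begin{subequations}
\begin{align}
r_1&\leq I_1(1)&&\text{(DPI)}\\
&\leq I_1(a)+\tfrac{1-a}{2}\,m_1(a)&&\text{(Lemma~\ref{split})}\\
&\leq I_1(a)+\tfrac{1-a}{a}K(C_2-r_2).&&\text{(Prop.~\ref{known})}
\end{align}
\end{subequations}
By Lemma~\ref{basic}(b), $I_1(a)\leq A+(C_2-r_2)$, and~\eqref{slope} follows.
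\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Inequality~\eqref{goal} holds for $c=C_1$ by Lemma~\ref{basic}(a), for $c=B$ by Propositions~\ref{strong} and~\ref{sato}, and for $c=A$ (when $a>0$) by Propositions~\ref{strong} and~\ref{costa}. Hence $C_1'\leq\min(C_1,A,B)$, which is the rate achieved in Section~II. The value of $C_2'$ follows by symmetry.
\end{IEEEproof}

\begin{remark}
The excess over $A$ in~\eqref{slope} is linear in $C_2-r_2$, whereas the bound of~\cite{PW16} is of order $\sqrt{C_2-r_2}$. Thus for $0<a<1$ the capacity region has a supporting line at Costa's corner that is not horizontal. This was first shown by Gohari and Nair~\cite{GN22}; we claim no improvement on their constant.
\end{remark}

\section{Conclusion}

The corner points of the two-user Gaussian interference channel follow from data processing, maximum entropy and second-moment identities. Apart from Fano's inequality, every step of the converse holds without error terms at each block length, and only the average powers of the inputs are used. Costa's corner requires just two lemmas beyond those that give Sato's: one resamples the interference, and the other perturbs a linear estimate by the error made in estimating that interference.

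\end{document}
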